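# The Critical Width of Nonlinear Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer nonlinear self-supervised learning (SSL) model can capture a label-related feature together with a stronger hidden feature when it starts near a suitable local minimum. However, its neurons do not interact, so under random initialization each feature must be found by chance. We ask how many neurons this takes. For independent binary features and the sigmoid or tanh activation, we determine the critical width of every feature, up to a constant factor when the noise is small. The number of learned features is a staircase function of the logarithm of the width, with explicit steps. The lower bound on the width is much more general. It holds for every bounded activation with bounded derivatives and every bounded distribution of stronger hidden features whose norm is sufficiently concentrated. Its exponent grows linearly with the number of hidden features. The proof needs no knowledge of the critical points. It shows that gradient flow can amplify a weak feature only by expanding volume in the stronger coordinates, where the available volume is bounded.

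## 1 Introduction

Non-contrastive SSL trains an encoder by aligning two augmented views of each datapoint (Grill et al. 2020; Chen and He 2021). Since it uses no labels, one hopes that the encoder keeps the features needed by many different tasks. Liu et al. (2021) proved such a statement for a linear model. Yang et al. (2023) treated a nonlinear model, consisting of one sigmoid or tanh layer trained with an alignment loss and weight decay. They showed that two neurons, initialized in prescribed regions, converge to weights whose span nearly contains both a label-related feature and a stronger hidden feature.

The loss of Yang et al. is a sum of identical terms, one for each neuron. Nothing discourages two neurons from learning the same thing, so all diversity comes from the initialization. This raises a quantitative question.

> *How wide must a randomly initialized encoder be before some neuron learns a given feature?*

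Linearizing at the origin shows that the strongest feature usually grows first. This does not answer the question, because a neuron may acquire a weak feature later, for example while passing a saddle. A lower bound on the width must exclude all such routes, for all time, down to polynomially small probability. Our results are as follows.

1. We prove a lower bound on the width for general activations and for hidden features of nearly constant norm (Theorem 1). Below this width, the limiting representation is independent of the label with high probability.
2. For independent binary features and the sigmoid or tanh activation, we prove a matching upper bound (Theorem 2). This identifies the learned subspace at every polynomial width away from the thresholds (Corollary 1).
3. We apply these results to the data of Yang et al. If their data are centered, their hyperparameters are kept with hidden strength 7, and the weights start from $\mathcal N(0,I_d/d)$, then the critical width for the label-related feature is of order $d^{1125/196}\approx d^{5.74}$.

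All results concern gradient flow on the population loss, with both data noise and augmentation noise.

## 2 Related Work

**Feature suppression in SSL.** Chen, Luo, and Li (2021) observed that easy features can suppress other features, and Xue et al. (2023) analyzed this effect in linear models. Wen and Li (2022) proved, for a particular nonlinear model without a prediction head, that the neurons all learn the stronger of two features. These works do not identify a width at which suppression ends.

**Width as a search over local optima.** Tian (2023) showed that one-layer contrastive learning with homogeneous activations decouples across neurons and has many local optima. He interpreted width as a brute-force search over these optima and left the probabilities of their basins to future work. Ocker and Buice (2021) computed basin volumes for polynomial Hebbian rules. Şimşek, Bendjeddou, and Hsu (2025) showed that order $k\log k$ decoupled neurons find $k$ orthogonal directions of equal strength in a supervised Gaussian model. These basin computations rest on an explicit description of the flow, which is unavailable in the generality of Theorem 1.

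**Rare events and volume arguments.** Bakhtin and Chen (2021) studied small-noise diffusions in a domain whose only equilibrium is repelling, with eigenvalues $\lambda_1>\lambda_2>\cdots$. They showed that atypical exits have polynomially small probabilities with exponents $\sum_{j<k}(\lambda_j/\lambda_k-1)$. Our exponents have this form, and the successful initializations in Appendix B follow their mechanism. Our main contribution is the global converse, which shows that no other route through the SSL landscape is more likely. The use of divergence to control almost all trajectories is in the spirit of Rantzer (2001).

## 3 Problem Formulation

### 3.1 Data Distribution

A datapoint is
$$x=(y,h,0)+\rho\xi\in\mathbb R^P\times\mathbb R^Q\times\mathbb R^{d-P-Q},\qquad \xi\sim\mathcal N(0,I_d),$$
where $P,Q\ge1$ and $y,h,\xi$ are independent.

The *label-related part* $y$ is bounded, and its law is invariant under changing the sign of any coordinate. We write $\mu_j=\mathbb E y_j^2$ and assume $\mu_1\ge\dots\ge\mu_P>0$. A label is any function of $y$.

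The *hidden part* $h$ need not be centered, symmetric or discrete. Put $\tau^2=\mathbb E\|h\|^2$. We assume that, for constants $\Gamma,A>0$,
$$\tau^2\ge(1+\Gamma)Q\mu_1,\qquad \|h\|\le A\tau. \tag{1}$$
Thus the average hidden coordinate is stronger than each label-related coordinate. The noise and the fluctuation of $\|h\|$ are measured together by
$$\nu=\rho^2\tau^2+\mathbb E\left|\frac{\|h\|^2}{\tau^2}-1\right|.$$

### 3.2 Model

**The SSL model.** We use the population version of the objective of Yang et al., with $m$ neurons:
$$L(W)=\sum_{i=1}^m\ell(w_i),\qquad 
\ell(w)=\alpha\|w\|^2-\mathbb E\big[\sigma(w^\top(x+\xi_{\rm aug}))\,\sigma(w^\top(x+\xi'_{\rm aug}))\big].$$
Here $\alpha>0$, and $\xi_{\rm aug},\xi'_{\rm aug}\sim\mathcal N(0,\rho^2I_d)$ are independent. We call $\sigma$ *admissible* if it is smooth and it and each of its derivatives are bounded. Sigmoid and tanh are admissible.

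**Training.** The neurons start independently from $\mathcal N(0,\epsilon_0^2I_d)$ and follow $\dot w=-\nabla\ell(w)$. The relevant scale is
$$\epsilon=\min\{\epsilon_0,\ 1/(\rho\sqrt d)\}.$$
It tends to zero for the standard choice $\epsilon_0=d^{-1/2}$. If $\rho\sqrt d\to\infty$, it tends to zero for every choice of $\epsilon_0$.

**Definition 1 (Learned space).** The learned space $V$ is the span of all limit points of $w_1(t),\dots,w_m(t)$ as $t\to\infty$.

**Notations.** We split a neuron as $w=(a,b,w_\perp)$ according to the three blocks of $x$. We write $v=(a,b)$, $\tilde x=(y,h)$ and $\psi=\sigma^2$. The norm $\|\cdot\|$ is Euclidean, and $u_\pm=\max(\pm u,0)$.

## 4 Weak Features Require Polynomial Width

### 4.1 The Critical Width

**Theorem 1.** *Let $\sigma$ be admissible and assume (1). Fix $M\ge\sup\psi''$ with $M\mu_P>2\alpha$, and set*
$$\theta=\frac{\tau^2-Q\mu_1}{\mu_1-2\alpha/M}.$$
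*There are $C,\nu_0>0$ with $C\nu_0\le1/2$, depending only on $\sigma,M,\alpha,\Gamma,A$ and the law of $y$, such that the following holds. If $\nu\le\nu_0$ and $d\ge C\tau^2$, then for every $\epsilon_0>0$ each neuron satisfies $w_\perp(t)\to0$ and*
$$\Pr\big(a(t)\not\to0\big)\le (C\tau)^{Q+\theta}\,\epsilon^{(1-C\nu)\theta}. \tag{2}$$

Outside an event of probability at most $m$ times the right side of (2), every limiting encoder $\sigma(Wx)$ is independent of $y$. No downstream predictor can then do better than one that ignores its input. Note that
$$\theta\ge\tau^2/\mu_1-Q\ge\Gamma Q$$
for every activation and every weight decay. The constants do not depend on $Q$, $\tau$ or the law of $h$.

The exponent is exact for independent binary features. Let
$$x=\sum_{j=1}^K\tau_jz_je_j+\rho\xi,\qquad \tau_1>\dots>\tau_K>0, \tag{3}$$
where the $z_j$ are independent uniform signs. Put $\bar\alpha=\alpha$ for tanh and $\bar\alpha=16\alpha$ for sigmoid, and define
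$$\theta_k=\sum_{j<k}\frac{\tau_j^2-\tau_k^2}{\tau_k^2-\bar\alpha}\quad(k\le K),\qquad \theta_{K+1}=\infty.$$

**Theorem 2.** *Let $\sigma$ be sigmoid or tanh, let the data be (3), and assume $\bar\alpha\le\tau_K^2/2$. There are $c,C>0$, depending only on $\alpha,\tau_1,\dots,\tau_K$, such that the following holds when $\rho,\epsilon\le c$ and $d\ge C$. For each $k\le K$ there is $R_k>0$ with*
$$c\,\epsilon^{\theta_k+C\rho^2}\le\Pr\big(w(t)\to\pm R_ke_k\big)\le\Pr\big(e_j^\top w(t)\not\to0\text{ for some }j\ge k\big)\le C\epsilon^{\theta_k-C\rho^2}.$$

Since $0=\theta_1<\dots<\theta_K$ and the neurons are independent, we obtain the answer to our question.

**Corollary 1.** *In the setting of Theorem 2, let $d\to\infty$ and $\epsilon,\rho\to0$.*

1. *If $\log m/\log(1/\epsilon)\to\beta\in(\theta_k,\theta_{k+1})$, then $\Pr(V=\operatorname{span}\{e_1,\dots,e_k\})\to1$.*
2. *Suppose that $\rho^2\log(1/\epsilon)$ is bounded and $k\ge2$. Then $\Pr(e_k\in V)\to1$ if and only if $m\epsilon^{\theta_k}\to\infty$, and $\Pr(e_k\in V)\to0$ if and only if $m\epsilon^{\theta_k}\to0$.*

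### 4.2 Discussion

**The obstruction is dynamical.** In Theorem 2 every feature has its own attracting local minimum, so $K$ well-placed neurons learn all $K$ features. The additional width is the price of finding these minima. Adding the mean inner product of negative pairs to $L$ does not change this, because for the data (3) that term is constant.

**The behavior near the origin does not decide the outcome.** Without a condition on $\nu$, Theorem 1 is false, however strong the hidden feature is.

**Proposition 1.** *Let $\rho=0$, $\alpha<1$ and $1<\tau_-<\tau_+$. Let $y$ be a uniform sign and let $h$ be uniform on $\{\pm\tau_-,\pm\tau_+\}$. There is an admissible activation, equal to tanh near $0$, for which $\Pr(a(t)\to0)=0$ at every initialization scale.*

Since $\tau_+/\tau_-$ can be arbitrarily close to 1, the constant $\nu_0$ must depend on the activation.

### 4.3 Proof Sketch of Main Theorem

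Take $\rho=0$, $y=\pm1$ and $\|h\|=\tau$, and let $H=\mathbb E\psi''(b^\top h)$. While $a$ is small, up to errors of order $a^2$,
$$\frac{d}{dt}\log|a|=H-2\alpha,\qquad \operatorname{div}_b\dot b=\tau^2H-2\alpha Q.$$
We know almost nothing about $H$ along a trajectory, but the same $H$ appears in both formulas. For every $H\le M$,
$$\tau^2H-2\alpha Q\ge(Q+\theta)(H-2\alpha).$$
By Liouville's formula, a trajectory that amplifies $a$ from $\epsilon$ to a constant must expand volume in the hidden coordinates by at least order $\epsilon^{-Q-\theta}$. The initial density of $b$ is of order $\epsilon^{-Q}$, so it falls to at most order $\epsilon^\theta$. Weight decay confines $b$ to a bounded set. Hence these trajectories should have probability $O(\epsilon^\theta)$. Appendix A turns this into a proof that is uniform in time and covers noise and large initializations.

## 5 Worked Examples

We use the sigmoid, $\alpha=1/800$ and $\rho=d^{-3/2}$, as Yang et al. do, together with $\epsilon_0=d^{-1/2}$. We denote their hidden strength by $\tau_*$.

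**The centered four-cluster data.** Their clean data are $\pm e_1$ and $\pm e_1+\tau_*e_2$. Here $\|h\|$ is far from constant, so Theorem 1 does not apply. After the mean is subtracted, however, $h=\pm\tau_*/2$. For $\tau_*=7$, the exponent of the label-related feature in Theorem 2 is
$$\frac{49/4-1}{1-1/50}=\frac{1125}{98},$$
so its critical width is of order $d^{1125/196}$. For their asymptotic choice $\tau_*=d^{1/10}$, Theorem 1 shows that constant success probability requires
$$m\ge\exp\big((1/10-o(1))\,d^{1/5}\log d\big).$$

**Many hidden features.** With many hidden features, no centering is needed. Let $y=\pm1$, and let $h$ have $Q$ independent coordinates, bounded by $B$, with average second moment at least $1+\Gamma$. Features taking the values $0$ and $7$ with equal probability are an example. Then $\nu\le B/\sqrt Q+\rho^2B^2Q$. For each sufficiently large fixed $Q$, the label requires width $\Omega(d^{\Gamma Q/4})$.

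**The general distribution of Yang et al.** In their Section 4.2, $y$ is one of $\pm e_1,\dots,\pm e_P$, and $h$ is either $0$ or one of $Q$ orthogonal vectors of length $\tau_*$. They suggest that their result extends to this distribution with $P+Q$ neurons. Under uniform sampling, $\nu=2/(Q+1)+\rho^2\tau^2$. Fix $P$, then a large $Q$, then $\tau_*^2\ge2(Q+1)/P$. Theorem 1 applies with $\Gamma=1$ and $A=\sqrt2$. It shows that $o(d^{Q/4})$ randomly initialized neurons learn no label-related feature, with probability tending to one. Such an extension therefore cannot hold for the standard random initialization.

## 6 Conclusion

**Summary.** In the one-layer nonlinear SSL model, the existence of a good local minimum and the width needed to reach it are very different matters. We determined this width for independent binary features and bounded it from below for general activations and hidden distributions. The lower bounds come from a single relation between feature growth and volume expansion.

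**Future work.** We have not treated finite samples, which break the sign symmetry of $y$, or discrete step sizes. For a fixed noise level, our exponents are determined only up to $O(\rho^2)$. It is also open how much interaction between neurons is needed to remove the polynomial cost.

# Appendix

## A Proof of Theorem 1

We state five lemmas and deduce the theorem. The lemmas are proved in Appendix D. The constants $c,C$ and those in $O(\cdot)$ depend only on the quantities listed in Theorem 1, and may change from line to line. By (1), we have $\tau\ge c$, $Q\le C\tau^2$, $\|\tilde x\|\le C\tau$ and $\rho^2\le C\nu$.

Set $\lambda_j=M\mu_j-2\alpha>0$ and $\Lambda=M\tau^2-2\alpha Q$, and define
$$p_j=\frac{\Lambda}{\lambda_j},\qquad 
\vartheta_j=p_j-Q=\frac{M(\tau^2-Q\mu_j)}{\lambda_j},\qquad 
\gamma_j=p_j\mu_j-\tau^2=\frac{2\alpha(\tau^2-Q\mu_j)}{\lambda_j}.$$
Again by (1),
$$c\tau^2\le p_j,\ \vartheta_j,\ \gamma_j\le C\tau^2,\qquad \vartheta_j\ge\vartheta_1=\theta. \tag{4}$$

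**The reduced flow.** For independent standard Gaussians $Z_0,Z_1,Z_2$, let
$$\Psi(u,s)=\mathbb E\big[\sigma(u+\sqrt s(Z_0+Z_1))\,\sigma(u+\sqrt s(Z_0+Z_2))\big],\qquad G(v,s)=\mathbb E\Psi(v^\top\tilde x,s).$$
Then $\Psi(u,0)=\psi(u)$ and $\ell(w)=\alpha\|w\|^2-G(v,\rho^2\|w\|^2)$. Derivatives of $G$ in $v$ are always taken with $s$ fixed.

**Lemma 1.** *$\Psi$ is smooth on $\mathbb R\times[0,\infty)$, and $|\partial_u^i\partial_s^j\Psi|\le C_{ij}(1+s)^{-i/2-j}$.*

Put $\kappa=(1-\rho^2G_s/\alpha)^{-1}$. For small $\nu_0$ we have $\kappa=1+O(\rho^2)\in[1/2,2]$. We may therefore replace the flow by $\dot w=-\kappa\nabla\ell$, which has the same orbits and limit points. In this parametrization $\dot w_\perp=-2\alpha w_\perp$, so $w_\perp\to0$.

Condition on $w_\perp(0)$. Then $r(t)=\rho\|w_\perp(0)\|e^{-2\alpha t}$ is deterministic, and $v$ solves the closed equation
$$\dot v=X(t,v):=\kappa\nabla_vG(v,s)-2\alpha v,\qquad s=\rho^2\|v\|^2+r(t)^2. \tag{5}$$
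Let $\omega(t)=\max(1,r(t))$ and $\bar v=v(0)/\omega(0)$. Conditionally, $\bar v\sim\mathcal N(0,\hat\epsilon^2I)$ with $\hat\epsilon=\epsilon_0/\omega(0)$.

Since $G$ is even in $a_j$, we can write $\partial_{a_j}G=a_jg_j$. Here $g_j$ is the average of $\partial_{a_j}^2G$ as the $j$-th coordinate runs from $0$ to $a_j$. Hence the sign of $a_j$ is conserved, and
$$\frac d{dt}\log|a_j|=\kappa g_j-2\alpha,\qquad |g_j|\le C\omega^{-2}. \tag{6}$$

**Lemma 2.** *If $\|\bar v\|\le1$, then along the trajectory $\|v\|\le C\tau\omega$, $|\Delta_vG|\le C\tau^2\omega^{-2}$, and*
$$\operatorname{div}X=\Delta_vG-2\alpha(P+Q)+O(\nu\omega^{-2}).$$

**The phase dominated by noise.** Let $t_0\ge0$ be the first time at which $r\le1$.

**Lemma 3.** *On $\{\|\bar v\|\le1\}$, the map $\bar v\mapsto v(t_0)$ is injective and has Jacobian determinant $e^{O(\tau^2)}$. It multiplies each of the first $P$ coordinates by a factor $e^{O(1)}$.*

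From now on we shift time so that $t_0=0$, keeping the meaning of $\bar v$. On $\{\|\bar v\|\le1\}$ and for $t\ge0$, we have $\omega=1$, $\|v\|\le C\tau$ and $s\le C\nu+e^{-4\alpha t}$.

**Growth and volume.** Define
$$D(t)=M-\mathbb E\psi''(b(t)^\top h)\ge0,\qquad q(t)=\|a(t)\|^2+\nu+e^{-4\alpha t}.$$

**Lemma 4.** *If $\|\bar v\|\le1$, then for $t\ge0$,*
$$\frac d{dt}\log|a_j|=\lambda_j-\mu_jD+O(q),\qquad 
\operatorname{div}X-\sum_{j=1}^P\frac d{dt}\log|a_j|=\Lambda-\tau^2D+O(\tau^2q).$$

For $\delta\in(0,1)$, let $\mathcal G=\{\|\bar v\|\le c\delta\}$. By Lemma 3 we can choose $c\le1$ so that $\|a(0)\|_\infty<\delta/2$ on $\mathcal G$. Let $T\le\infty$ be the first time $t\ge0$ at which $\|a(t)\|_\infty=\delta$.

**Lemma 5.** *Let $\delta$ and $\nu_0$ be sufficiently small constants, and let $\hat\epsilon\le1$. For every $l\le P$ and $\delta'\in(0,\delta/2]$,*
$$\mathbb E\left[\mathbf 1_{\mathcal G}\int_0^T\mathbf 1\{|a_l(t)|\ge\delta'\}\,dt\right]\le(C'\tau)^{Q+\vartheta_l}\,\hat\epsilon^{(1-C\nu)\vartheta_l}.$$
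*Only $C'$ depends on $\delta'$.*

*Proof of Theorem 1.* We first prove (2) conditionally, with $\hat\epsilon$ in place of $\epsilon$. Take $\delta'=\delta/2$ and enlarge $C'$ so that $C'\tau\ge1$. We may assume $C'\tau\hat\epsilon^{1-C\nu}\le1$, since otherwise the claim is trivial. Then $\hat\epsilon\le1$, and the bound in Lemma 5 is largest for $l=1$.

By (6), the derivative of $\log|a_l|$ is bounded by $C$. On $\mathcal G\cap\{T<\infty\}$, some $|a_l|$ therefore spends time at least $c$ in $[\delta/2,\delta]$ before $T$. Lemma 5 and Markov's inequality give
$$\Pr(\mathcal G,\ T<\infty)\le(C\tau)^{Q+\theta}\hat\epsilon^{(1-C\nu)\theta}.$$
Constant prefactors have been absorbed using $\theta\ge c$.

On $\mathcal G\cap\{T=\infty\}$, suppose that $\limsup|a_l|>2\delta'$ for some $l$ and some rational $\delta'>0$. By the same derivative bound, $|a_l|$ spends infinite time above $\delta'$. Lemma 5 shows that this has probability zero. Hence $a(t)\to0$ almost surely on $\mathcal G\cap\{T=\infty\}$.

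For $Z\sim\mathcal N(0,I_{P+Q})$ we have $(\mathbb E\|Z\|^\theta)^{1/\theta}\le C\sqrt{P+Q+\theta}\le C\tau$. Thus $\Pr(\mathcal G^c)\le(C\tau\hat\epsilon)^\theta$, which completes the conditional bound.

It remains to average over $\chi$, the norm of $w_\perp$ at initialization divided by $\epsilon_0$. It has the chi distribution with $n=d-P-Q$ degrees of freedom, and $\hat\epsilon\le\epsilon\max(1,\sqrt d/\chi)$. For $k=\lceil\theta\rceil$ and $d\ge C\tau^2$,
$$\mathbb E\chi^{-2k}=\prod_{i=1}^k(n-2i)^{-1}\le(4/d)^k.$$
Jensen's inequality gives $\mathbb E\max(1,\sqrt d/\chi)^\theta\le1+2^\theta\le C^\theta$. This proves (2). Finally, decrease $\nu_0$ so that $C\nu_0\le1/2$. ∎

## B Proof of Theorem 2

**Reduction to tanh.** The sigmoid equals $\frac12+\frac12\tanh(u/2)$, and the augmented data are symmetric. The cross terms in the loss therefore vanish, and
$$\ell_{{\rm sigmoid},\,\alpha}(2w)=\tfrac14\,\ell_{\tanh,\,16\alpha}(w)-\tfrac14.$$
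This rescaling changes $\epsilon$ by a factor of at most 2. So we may assume $\sigma=\tanh$. Then
$$\psi''=2(1-\tanh^2)(1-3\tanh^2)\le\psi''(0)=2.$$

**The upper bound.** The case $k=1$ is trivial. For $k\ge2$, apply Theorem 1 with $h=(\tau_jz_j)_{j<k}$, $y=(\tau_jz_j)_{j\ge k}$ and $M=2$. The norm of $h$ is constant, so $\nu=O(\rho^2)$. Also (1) holds and $\theta=\theta_k$.

For the lower bound, we use the flow (5) with $v\in\mathbb R^K$ and put $\lambda_j=2\tau_j^2-2\alpha$. Every coordinate is sign-symmetric, so (6) and the last assertion of Lemma 3 hold for all $K$ coordinates.

**An attracting point on each axis.** The field (5) depends smoothly on $(v,\rho^2,r^2)$. Call it $X_0$ when $\rho=r=0$. The function $\psi'(u)/u=2(\tanh u/u)\operatorname{sech}^2u$ decreases strictly from $2$ to $0$ on $(0,\infty)$. Under $X_0$, the positive $e_k$-axis is therefore attracted to $(u_k/\tau_k)e_k$, where
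$$\psi'(u_k)/u_k=2\alpha/\tau_k^2\le1.$$
At $u=\operatorname{artanh}(1/\sqrt3)$ the ratio exceeds $1.16$. Hence $u_k$ is larger than this value, and $\psi''(u_k)<0$. The Jacobian of $X_0$ at $(u_k/\tau_k)e_k$ is
$$\operatorname{diag}\big(\tau_j^2\psi''(u_k)-2\alpha\big)\preceq-2\alpha I.$$

Choose a small closed ball $\mathcal B$ around this point. For small $\rho$ and $r$, the field points inward on its boundary, and the symmetric part of its Jacobian is at most $-\alpha I$ on $\mathcal B$. For $r=0$ the field thus has a unique zero $v^*$ in $\mathcal B$. By sign symmetry, $v^*=R_ke_k$. Inside $\mathcal B$,
$$\frac d{dt}\|v-v^*\|\le-\alpha\|v-v^*\|+Cr(t)^2,$$
so $v\to v^*$. Continuous dependence over a finite time interval now gives the following fact.

$(\ast)$ For each $\delta>0$ there is $\eta_0>0$ with this property. If at some time $v$ is within $\eta_0$ of $\pm\delta e_k$ and $\rho,r\le\eta_0$, then $v\to\pm R_ke_k$.

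**Reaching its basin.** Condition on $\chi\in[\sqrt d/2,2\sqrt d]$, which has probability at least $1/2$. Then $\hat\epsilon\in[\epsilon/2,2\epsilon]$. For constants $\eta\in(0,1)$ and $C_1$ to be chosen, consider the event
$$|\bar v_k|\in[\hat\epsilon/2,\hat\epsilon],\qquad 
|\bar v_j|\le\eta\hat\epsilon\ \ (j>k),\qquad 
|\bar v_j|\le\eta\hat\epsilon^{\lambda_j/\lambda_k+C_1\rho^2}\ \ (j<k).$$
Since $\theta_k=\sum_{j<k}(\lambda_j/\lambda_k-1)$, its probability is at least $c\eta^{K-1}\hat\epsilon^{\theta_k+KC_1\rho^2}$.

Shift time so that $t_0=0$. Fix a small $\delta$, and let $S$ be the first time at which $\|v\|=\delta$. Before $S$, equation (6) and Lemma 1 give
$$\frac d{dt}\log|v_j|=\lambda_j+O(\|v\|^2+\rho^2+e^{-4\alpha t}).$$
For small $\delta$ and $\rho$, it follows that $\frac d{dt}\|v\|^2\ge\lambda_K\|v\|^2-Ce^{-4\alpha t}$. Thus $\int_0^S\|v\|^2\,dt\le C$, and
$$|v_j(t)|=|\bar v_j|\exp\big(\lambda_jt+O(1+\rho^2t)\big)\qquad(t\le S).$$
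With $N=\log(1/\hat\epsilon)$, this implies
$$cN-C\le S\le(1+C\rho^2)N/\lambda_k+C.$$
If $C_1$ is large and $\rho$ is small, the upper bound on $S$ gives $|v_j(S)|\le C\eta$ for every $j\ne k$, where $C$ does not depend on $\eta$. So $v(S)$ is within $C\eta$ of $\pm\delta e_k$. The lower bound on $S$ makes $r(S)\le e^{-2\alpha S}$ small when $\epsilon$ is small. Choosing $\eta$ small and applying $(\ast)$ completes the proof. ∎

## C Proof of Proposition 1

Let $F_0(b)=\mathbb E\tanh^2(bh)-\alpha b^2$. On $(0,\infty)$, the ratio $F_0'(b)/b$ decreases strictly from a positive value to $-2\alpha$. So the critical points of $F_0$ are $0$ and $\pm b^*$ for some $b^*>0$.

Let $\phi$ be smooth and supported in a short interval around $b^*$ that avoids $0$ and $(\tau_+/\tau_-)^{\pm1}b^*$. Define
$$\psi(u)=\tanh^2u+\phi(|u|/\tau_-)-\phi(|u|/\tau_+),\qquad \sigma(u)=\operatorname{sign}(u)\sqrt{\psi(u)}.$$
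For $F(b)=\mathbb E\psi(bh)-\alpha b^2$ and $b>0$,
$$F(b)-F_0(b)=\tfrac12\big[\phi(\tau_+b/\tau_-)-\phi(\tau_-b/\tau_+)\big].$$
This difference is supported on a fixed compact set on which $F_0'\ne0$. If $\|\phi\|_{C^1}$ is small, then $\sigma$ is admissible and $F$ has the same three critical points as $F_0$.

The perturbation changes $\mathbb E\psi''(b^*h)$ by $\frac12\phi''(b^*)(\tau_-^{-2}-\tau_+^{-2})$. We can make this arbitrarily large while keeping $\|\phi\|_{C^1}$ small. Then $\partial_a^2\ell=2\alpha-\mathbb E\psi''(bh)$ is negative at $(0,\pm b^*,0)$. At the origin it equals $2\alpha-2<0$.

Trajectories are bounded, and their limit sets are connected sets of critical points. A trajectory with $a(t)\to0$ must therefore converge to one of these three points, each of which has a negative Hessian eigenvalue. By the center-stable manifold theorem (Shub 1987, Theorem III.7), the initial conditions attracted to such a point have Lebesgue measure zero. ∎

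## D Auxiliary Lemmas

*Proof of Lemma 1.* The function $\Psi(u,s)$ is the value at $(u,u)$ of $\sigma\otimes\sigma$ convolved with a Gaussian of covariance $s\begin{pmatrix}2&1\\1&2\end{pmatrix}$. On this convolution, $\partial_u$ acts as $\partial_1+\partial_2$, and $\partial_s$ acts as $\partial_1^2+\partial_1\partial_2+\partial_2^2$. So $\partial_u^i\partial_s^j$ acts as a homogeneous differential operator of order $i+2j$. Applying it to $\sigma\otimes\sigma$ gives smoothness up to $s=0$ and a constant bound. Applying it to the Gaussian kernel gives the bound $C_{ij}s^{-(i+2j)/2}$. ∎

*Proof of Lemma 2.* Since $1+s\ge\omega^2$, Lemma 1 gives
$$\|\nabla_vG\|\le C\tau\omega^{-1},\quad |\Delta_vG|\le C\tau^2\omega^{-2},\quad \|\nabla_vG_s\|\le C\tau\omega^{-3},\quad |G_{ss}|\le C\omega^{-4}.$$
By (5), $\|v(t)\|\le e^{-2\alpha t}\omega(0)+C\tau\le C\tau\omega(t)$. Differentiating (5), including the dependence of $s$ on $v$, yields
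$$\operatorname{div}X=\kappa\Delta_vG+2\kappa\rho^2v^\top\nabla_vG_s+\frac{\kappa^2\rho^2}{\alpha}\big(\nabla_vG_s+2\rho^2G_{ss}v\big)^\top\nabla_vG-2\alpha(P+Q).$$
The second and third terms, and also $(\kappa-1)\Delta_vG$, are $O(\rho^2\tau^2\omega^{-2})$. ∎

*Proof of Lemma 3.* Flow maps are injective. By Liouville's formula, the Jacobian determinant of $v(0)\mapsto v(t_0)$ is $\exp\int_0^{t_0}\operatorname{div}X\,dt$. The factor $\omega(0)=e^{2\alpha t_0}$ in $v(0)=\omega(0)\bar v$ cancels the weight decay terms in Lemma 2 and in (6). The remaining terms are controlled by $\int_0^{t_0}\omega^{-2}\,dt\le1/(4\alpha)$. ∎

*Proof of Lemma 4.* By Lemma 1, $\Psi_{uu}(u,s)=\psi''(u)+O(s)$. Let $Y$ be either $y_j^2$ or $\|h\|^2$. Taylor expansion in $a^\top y$ gives
$$\mathbb E\big[Y\Psi_{uu}(v^\top\tilde x,s)\big]=\mathbb E\big[Y\psi''(b^\top h)\big]+O\big((\|a\|^2+s)\,\mathbb EY\big),$$
because the first-order term is odd in $y$ and has mean zero.

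For $Y=y_j^2$, independence shows that $\partial_{a_j}^2G$ and its average $g_j$ both equal $\mu_j(M-D)+O(q)$. For $Y=\|h\|^2$, the definition of $\nu$ gives $\Delta_bG=\tau^2(M-D)+O(\tau^2q)$. Substituting into (6) and Lemma 2 proves both formulas. ∎

*Proof of Lemma 5.* In this proof $c$ and $C$ do not depend on $\delta$ or $\delta'$, while $C'$ may. We work on $\mathcal G$, fix one of the $2^P$ sign patterns of $a$, and take $t<T$. Put
$$I=\int_0^tD,\qquad J=\int_0^tq,\qquad N=\log(1/\hat\epsilon).$$

**Step 1: the accumulated error.** For small $\delta$ and $\nu_0$, Lemma 4 gives
$$\frac d{dt}\|a\|^2\ge2(\lambda_P-\mu_1D-Cq)\|a\|^2\ge\lambda_P\|a\|^2-C\delta^2(D+e^{-4\alpha t}).$$
Since $\|a(t)\|^2\le P\delta^2$, integration gives $\int_0^t\|a\|^2\le C\delta^2(1+I)$. Therefore
$$J\le C(1+\delta^2I+\nu t). \tag{7}$$

**Step 2: transport of the density.** Let $U_j(t)=\log(|a_j(t)|/\hat\epsilon)-\lambda_jt$. By Lemma 4,
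$$U_j(t)=U_j(0)-\mu_jI+O(J). \tag{8}$$
The map $(U(0),b(0))\mapsto(U(t),b(t))$ is injective. By Liouville's formula and Lemma 4, its Jacobian determinant is
$$\exp\Big(\int_0^t\operatorname{div}X\Big)\prod_j\frac{|a_j(0)|}{|a_j(t)|}=\exp\big(\Lambda t-\tau^2I+O(\tau^2J)\big).$$
Let $f_t$ be the sub-probability density of $(U(t),b(t))$ on $\mathcal G\cap\{t<T\}$ with the chosen signs. By Lemma 3, the density of $v$ at time $0$ on $\mathcal G$ is at most $e^{C\tau^2}\hat\epsilon^{-P-Q}\exp(-c\|a\|^2/\hat\epsilon^2)$. Hence, along each trajectory,
$$f_t(U(t),b(t))\le e^{C\tau^2}\hat\epsilon^{-Q}\exp\Big(-\Lambda t+\tau^2I+C\tau^2J+\sum_j\big(U_j(0)-ce^{2U_j(0)}\big)\Big). \tag{9}$$

**Step 3: the density where $a_l$ is large.** Suppose that $\delta'\le|a_l(t)|\le\delta$. Since $\log|a_l(t)|=U_l(t)+\lambda_lt-N$, equation (8) gives
$$-CJ-C'\le\lambda_lt-\big(N-U_l(0)+\mu_lI\big)\le CJ. \tag{10}$$
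For small $\nu_0$, the right inequality and (7) imply $t\le C(1+N+U_l(0)_-+I)$. Substituting back into (7),
$$J\le C\big(1+\nu N+\nu U_l(0)_-+(\delta^2+\nu)I\big). \tag{11}$$
Now multiply the left inequality of (10) by $p_l$. Using (4) and (11), we obtain for small $\delta$ and $\nu_0$
$$\begin{aligned}
-\Lambda t+\tau^2I+C\tau^2J&\le-p_lN+p_lU_l(0)-\gamma_lI+C\tau^2J+C'\tau^2\\
&\le-(p_l-C\nu\tau^2)N+p_lU_l(0)_+-\tfrac12\gamma_lI+C'\tau^2.
\end{aligned}$$
For every real $u$ we have
$$p_lu_+-\tfrac c2e^{2u}\le p_l\log\tau+C\tau^2,\qquad u-\tfrac c2e^{2u}\le C-|u|.$$
Inserting these bounds into (9) gives
$$f_t(U(t),b(t))\le e^{C'\tau^2}\tau^{p_l}\hat\epsilon^{\vartheta_l-C\nu\tau^2}\exp\big(-\|U(0)\|_1-cI\big).$$
By (8) and (11), $\|U(t)\|_1\le C(1+\nu N+\|U(0)\|_1+I)$. After adjusting constants and using (4), we get
$$f_t(U,b)\le(C'\tau)^{Q+\vartheta_l}\,\hat\epsilon^{(1-C\nu)\vartheta_l}\,e^{-c\|U\|_1}
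\quad\text{whenever }\hat\epsilon e^{U_l+\lambda_lt}\in[\delta',\delta]. \tag{12}$$

**Step 4: integration.** The expectation in the lemma is the integral of $f_t(U,b)$ over the set of $(t,U,b)$ in (12), summed over the sign patterns. For fixed $U$, the relevant times form an interval of length at most $\lambda_l^{-1}\log(\delta/\delta')$. The factor $e^{-c\|U\|_1}$ is integrable on $\mathbb R^P$. Finally, $b$ lies in a ball of radius $R=C\tau$ in $\mathbb R^Q$, whose volume is at most
$$e^{R^2}\int_{\mathbb R^Q} e^{-\|b\|^2}\,db=e^{R^2}\pi^{Q/2}\le e^{C\tau^2}.$$
By (4), all these factors are absorbed by enlarging $C'$. ∎
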